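# Identifiability of the $M^X/M/c$ queue with control at idle time from its first effective catastrophe time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the law of the first effective catastrophe time determines an initially empty $M^X/M/c$ queue when the number of servers, the service rate, the arrival rates and the control at idle time are all unknown. We work in the class of queues whose two batch-size laws have all exponential moments. If the catastrophe rate is known, the law determines $c$, and for $c\ge2$ it determines the whole queue. For $c=1$, uniqueness holds among queues having a batch law lighter than every Poisson law, and it fails at Poisson tails. If the catastrophe rate is unknown, only finitely many multi-server queues of the class share a law. Among ordinary queues of the class, the only coincidences are then explicit pairs of $M/M/1$ queues. For no $c$ can the moment assumption be replaced by a fixed exponential rate of decay.

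AMS Subject Classification: Primary 60K25; Secondary 60J27, 30D20

## 1. Introduction

Queues that receive special input when empty, and can lose all their customers at once, form a well-studied class of continuous-time Markov chains; see Anderson [1] for the general theory. Chen and Renshaw [4, 5] treated a single server. Di Crescenzo *et al.* [6] studied, for birth–death processes, the first effective catastrophe time, that is, the first time a catastrophe finds the system non-empty. Li and Zhang [14] computed its Laplace transform for the $M^X/M/c$ queue with arbitrary control at idle time. Later variants appear in Li [13] and in Kataria and Pote [10]. These papers pass from the model to the law. We ask whether one can pass back.

Several inverse results are close to this question. A birth–death process is determined by its return probabilities to the origin, by the spectral theory of Karlin and McGregor [9]. When its rates are known, its initial distribution can be read from its absorption time (Yamato and Yano [17]). Bingham and Pitts [2] infer the service law of an $M/G/1$ queue from busy periods. Chaumont and Doney [3] and Kwaśnicki [11] recover a random walk from its space-time Wiener–Hopf factor, and Larsen [12] recovers most centred walks with bounded steps from their return probabilities.

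Our chain is in general neither reversible nor spatially homogeneous. Moreover, both the dynamics during a busy period and the distribution from which it starts are unknown. Two infinite sequences and the number of servers must therefore be extracted from one function. We show that this is possible for light-tailed queues with $c\ge2$, but not for all light-tailed queues with $c=1$. The difference comes from a pole that the additional servers create in the analytic continuation of the busy-period transform.

The model is that of [14], with $\mu=b_0$ and $a_j=b_{j+1}$.

**Definition 1.1.** A *queue* $\mathcal M=(c,\mu,\{a_j\},\{h_j\})$ consists of an integer $c\ge1$, a rate $\mu>0$, and rates $a_j,h_j\ge0$ $(j\ge1)$ whose sums $a=\sum a_j$ and $h=\sum h_j$ are positive and finite. Put $d_k=\min(k,c)\mu$ and $\nu=c\mu$. With catastrophe rate $\beta>0$, its $q$-matrix on $\{0,1,\dots\}$ is $Q=Q^*+Q_s+Q_d$. The three summands are conservative, and their only non-zero off-diagonal entries are
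$$q^*_{k,k-1}=d_k,\qquad q^*_{k,k+j}=a_j,\qquad q^{(s)}_{0j}=h_j,\qquad q^{(d)}_{k0}=\beta\qquad(k,j\ge1).$$
The *first effective catastrophe time* $C$ is the time of the first jump due to $Q_d$, starting from $0$. The *busy period* is the absorption time, possibly infinite, of the $Q^*$-process with initial distribution $\{h_j/h\}$.

**Definition 1.2.** Let $A(s)=\sum a_js^j$ and $H(s)=\sum h_js^j$. A queue is *light-tailed* if $A$ and $H$ are entire, and *ordinary* if $H=A$. Two queues are *equivalent* if they have the same $h$ and the same busy-period law.

Bounded and shifted Poisson batches are light-tailed, while geometric batches are not. An ordinary queue is the usual $M^X/M/c$ queue, and it is the $M/M/c$ queue when $A(s)=as$. Stability is not assumed unless stated. Quantities belonging to a second queue $\bar{\mathcal M}$ carry a bar.

Section 2 continues the busy-period transform analytically. Section 3 proves the uniqueness theorem for equivalent queues (Theorem 3.1) and gives the single-server counterexample. Section 4 treats $C$, first with known and then with unknown catastrophe rate. Section 5 shows what happens without light tails.

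## 2. The stopped $M^X/M/c$ queue

In this section $\mathcal M$ is light-tailed. Let $\tau$ be the absorption time of the $Q^*$-process, and for $z>0$ put
$$f_k(z)=E_ke^{-z\tau},\qquad F(z)=h^{-1}\sum_{k\ge1}h_kf_k(z).$$
Thus $F$ is the Laplace transform of the busy period. Define
$$\psi(s)=\nu(1/s-1)+A(s)-a.$$
The only pole of $\psi$ in $\mathbb C$ is a simple pole at $0$. On $(0,\infty)$, $\psi$ tends to $+\infty$ at both ends, and $\psi(1)=0$.

Define polynomials $e_k(s,z)$ by $e_k=0$ for $k\ge c-1$ and
$$d_ke_{k-1}=(z+d_k+a)e_k-\sum_ja_je_{k+j}+(\nu-d_k)s^{k-1},\qquad k=c-1,\dots,1.\tag{2.1}$$
Put
$$g_k(s)=s^k+(1-s)\,e_k(s,\psi(s)),\qquad k\ge0.\tag{2.2}$$
For $k\ge1$, the operator $Q^*-\psi(s)$ sends $s^k$ to $(d_k-\nu)s^{k-1}(1-s)$. Hence
$$d_k(g_{k-1}-g_k)+\sum_ja_j(g_{k+j}-g_k)=\psi g_k,\qquad k\ge1.\tag{2.3}$$
Downward induction in (2.3) shows that $g_k(s)/s^k$ is entire and non-zero at $0$. Also $g_k(1)=1$. Finally, let
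$$N=h^{-1}\sum_{k\ge1}h_kg_k,\qquad R=N/g_0 .$$
Then $N$ is entire, $R$ is meromorphic in $\mathbb C$, and $R(0)=0$.

Part (i) of the first lemma is a form of the transform computed in [14, Section 2].

**Lemma 2.1.** (i) *$F$ extends holomorphically to a neighbourhood of $\infty$, and $R=F\circ\psi$ near $0$.*

(ii) *$F$ is not rational.*

*Proof.* Let $s>0$ satisfy $z=\psi(s)>0$, and put $v_k=g_k(s)-g_0(s)f_k(z)$. By (2.3) and first-step analysis,
$$v_0=0,\qquad (z+d_k+a)v_k=d_kv_{k-1}+\sum_ja_jv_{k+j}\quad(k\ge1).\tag{2.4}$$

(i) If $s<1$, then $v$ is bounded and $\sup|v_k|\le\frac{\nu+a}{z+\nu+a}\sup|v_k|$, so $v=0$. Thus $R(s)=F(\psi(s))$ for small $s>0$. Since $\psi$ maps a neighbourhood of $0$ conformally onto one of $\infty$, (i) follows.

(ii) If $s>1$, then $v_k\to+\infty$. A negative minimum of $v$ contradicts (2.4), so $v\ge0$. If $v_k=0$ for some $k\ge1$, the largest such $k$ also contradicts (2.4). Hence $N(s)>g_0(s)F(\psi(s))$ for all large $s$. If $F$ were rational, (i) and the identity theorem would give equality. ∎

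**Lemma 2.2.** (i) *$0<R(s)<1$ for $0<s<1$, and $R(1)=1$.*

(ii) *If $c=1$, then $R=H/h$ is entire. If $c\ge2$, then $R$ has a least positive pole $\zeta\in(1,c/(c-1)]$, which does not depend on $H$.*

(iii) *For fixed $\nu$ and $A$, $\zeta$ is strictly decreasing in $c\ge2$.*

*Proof.* Put $x_k=g_{k-1}/g_k$, so that $x_k=1/s$ for $k\ge c$. Whenever $g_i(s)>0$ for all $i\ge k$, equation (2.3) reads
$$d_k(1-x_k)=\nu\Big(1-\frac1s\Big)+\sum_ja_j\Big(\frac1{x_{k+1}\cdots x_{k+j}}-s^j\Big).\tag{2.5}$$

(i) For $0<s\le1$, downward induction in (2.5), with $d_k\le\nu$, gives $x_k\ge1/s$ for all $k\ge1$. Hence $0<g_k/g_0\le s^k$, with equality at $s=1$.

(ii) The case $c=1$ is immediate, so let $c\ge2$. If $s>1$ and $g_i(s)>0$ for all $i\ge1$, the same induction gives
$$x_k\le1-\frac{\nu}{d_k}\Big(1-\frac1s\Big)\le\frac1s,\qquad k\ge1.\tag{2.6}$$
At $s=c/(c-1)$ this says $x_1\le0$, so not all $g_k$ are positive there. Let $\zeta\in(1,c/(c-1)]$ be the first point at which some $g_k$ vanishes. Then $g_k(\zeta)\ge0$ for all $k$.

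If the largest index $k$ with $g_k(\zeta)=0$ were positive, (2.3) would give $d_kg_{k-1}+\sum_ja_jg_{k+j}=0$, which is impossible. So $g_0(\zeta)=0$ and $g_k(\zeta)>0$ for $k\ge1$. Thus $N(\zeta)>0$, and $\zeta$ is the least positive pole of $R$.

(iii) Let $2\le c<\bar c$. Then $\bar d_k\le d_k$ for all $k$, and $\bar d_1<d_1$. Suppose $\zeta\le\bar\zeta$ and take $s=\zeta$, so that (2.5) holds for both queues and $\bar x_1\ge0$. The right side of (2.5) is positive by (2.6), and is non-increasing in each $x_i$. Downward induction gives $\bar x_k\le x_k$, strictly for $k=1$. Then $\bar x_1<x_1=0$, a contradiction. ∎

**Remark 2.1.** For an arbitrary queue, the definitions above make sense in $|s|<1$, and Lemma 2.1(i) holds with the same proof. For example, $c=2$ gives $g_0=2-s$. Every two-server queue is therefore equivalent to the single-server queue with service rate $2\mu$, the same $A$, and resurrection function $H(s)/(2-s)$. The latter is never light-tailed.

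## 3. The $M^X/M/c$ queue with unknown resurrection

By Lemma 2.1, equivalent queues give two parametrizations $(\psi,R)$ and $(\bar\psi,\bar R)$ of the graph of $F$. We compare them by a classical method, combining uniformization with Picard's theorem; for related results on compositional factors see Eremenko and Rubel [7].

Picard's theorem says that a transcendental entire function takes every value, with at most one exception, infinitely often. In particular:

**(P)** If $\gamma$ is entire, then $se^{\gamma(s)}$ maps $\mathbb C$ onto $\mathbb C$. If $\gamma$ is not constant, every non-zero value is taken infinitely often.

**Lemma 3.1.** *Let $G$ be a non-rational meromorphic germ at $\infty$. For $i=1,2$, let $\Psi_i,\Phi_i$ be meromorphic in $\mathbb C$. Suppose that the only pole of $\Psi_i$ is a simple pole at $0$, and that $\Phi_i=G\circ\Psi_i$ near $0$. Then there are meromorphic functions $p,r$ on $\mathbb C$ and entire functions $\gamma_1,\gamma_2$ such that*
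$$\Psi_i=p\circ\omega_i,\qquad \Phi_i=r\circ\omega_i,\qquad \omega_i(s)=se^{\gamma_i(s)}\qquad(i=1,2).$$

*Proof.* Let $\mathcal S$ be the analytic configuration of $G$ (see Weyl [16, Chapter I]). This is the connected Riemann surface formed by all Puiseux elements, including polar and ramified ones, of the analytic continuation of $G$. Let $p$ and $r$ be the meromorphic functions on $\mathcal S$ giving the base point and the value of an element. Let $o$ be the element $G$; it is a simple pole of $p$.

Near $s_0\in\mathbb C$, choose a local parameter $t$ with $\Psi_i=\Psi_i(s_0)+t^n$, or $\Psi_i=1/t$ if $s_0=0$. Expand $\Phi_i$ in powers of $t$, and cancel the greatest common divisor of all exponents in the two expansions. This gives an element $\omega_i(s_0)$ depending holomorphically on $s_0$, with $\omega_i(0)=o$. We obtain non-constant holomorphic maps $\omega_i:\mathbb C\to\mathcal S$ with $\Psi_i=p\circ\omega_i$ and $\Phi_i=r\circ\omega_i$. By the hypothesis on $\Psi_i$, the map $\omega_i$ takes the value $o$ only at $0$, does so simply, and omits every other pole of $p$.

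Lift $\omega_1$ to the universal cover of $\mathcal S$, which is the disc, the plane or the sphere. Liouville's theorem excludes the disc. If $\mathcal S$ were not simply connected, the cover would be the plane, and the deck group would be a non-trivial group of translations. The fibre over $o$ would then be infinite, and the lift would omit all but one of its points, contrary to Picard's theorem. So $\mathcal S$ is the plane or the sphere, and we take $o=0$.

If $\mathcal S$ is the sphere, then $p$ and $r$ are rational. We have $\deg p\ge2$, since otherwise $G=r\circ p^{-1}$ would be rational. So $p$ has a second pole, which we place at $\infty$. In either case $\omega_i$ is entire and its only zero is a simple zero at $0$. Hence $\omega_i=se^{\gamma_i}$. ∎

For a single server we shall use the following condition.

**(S)** For some real $(\xi,\eta)\ne(0,0)$, $\ (n!\,|\xi a_n+\eta h_n|)^{1/n}\to0$.

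Equivalently, $\xi A(s)+\eta H(s)=O(e^{\varepsilon|s|})$ for every $\varepsilon>0$. Condition (S) holds for ordinary queues. It also holds if either batch law is lighter than every Poisson law, meaning that $(n!a_n)^{1/n}\to0$ or $(n!h_n)^{1/n}\to0$. Let $\mathcal R$ be the class of light-tailed queues that have $c\ge2$ or satisfy (S).

**Lemma 3.2.** *Let $\mathcal M\in\mathcal R$. Suppose that $\psi=p\circ\omega$ and $R=r\circ\omega$, where $p,r$ are meromorphic in $\mathbb C$ and $\omega=se^{\gamma}$ with $\gamma$ entire. Then $\gamma$ is constant.*

*Proof.* Suppose not, and first let $c\ge2$. By (P), the equation $\omega(s)=\omega(\zeta)$ has infinitely many solutions. At each of them $\psi(s)=\psi(\zeta)$, and $R$ has a pole, so $g_0(s)=0$. By (2.2), all of them are zeros of the polynomial
$$s\mapsto1+(1-s)\,e_0(s,\psi(\zeta)).$$
This polynomial equals $1$ at $s=1$, a contradiction.

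Now let $c=1$ and put $q=\xi p+\eta hr$. By (S), $q(\omega(s))=O(e^{\varepsilon|s|})$ as $|s|\to\infty$, for every $\varepsilon>0$. By the Borel–Carathéodory inequality for $\pm\gamma$, there is $\delta>0$ such that, for all large $t$,
$$\max_{|s|=t}\operatorname{Re}\gamma\ge\delta t,\qquad \min_{|s|=t}\operatorname{Re}\gamma\le-\delta t.$$
If $\xi\ne0$, then $q$ has a pole at $0$. Hence $|q\circ\omega|\ge\text{const}\cdot e^{\delta t}/t$ somewhere on $|s|=t$, a contradiction.

If $\xi=0$, then $q\circ\omega=\eta H$, so $q$ is entire by (P) and is non-constant. Write $M(t,\cdot)$ for the maximum modulus. Pólya's inequality [15] states that, for entire $q,\omega$ with $\omega(0)=0$,
$$M(t,q\circ\omega)\ge M\big(\kappa M(t/2,\omega),\,q\big),$$
where $\kappa>0$ is an absolute constant. The right side is at least $\text{const}\cdot e^{\delta t/2}$, again a contradiction. ∎

**Theorem 3.1.** *Let $\mathcal M$ and $\bar{\mathcal M}$ be equivalent light-tailed queues. Then*

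(i) *$c=\bar c$;*

(ii) *if $c\ge2$, then $\mathcal M=\bar{\mathcal M}$;*

(iii) *if $c=1$ and both queues satisfy* (S)*, then $\mathcal M=\bar{\mathcal M}$.*

*Proof.* Lemmas 2.1 and 3.1 give
$$(\psi,R)=(p,r)\circ\omega,\qquad(\bar\psi,\bar R)=(p,r)\circ\bar\omega,\qquad \omega=se^{\gamma},\quad\bar\omega=se^{\bar\gamma}.\tag{3.1}$$
Since $\omega$ and $\bar\omega$ are onto, $R$ has a pole if and only if $\bar R$ does. By Lemma 2.2(ii), either $c=\bar c=1$ or $c,\bar c\ge2$. It therefore suffices to prove that $\mathcal M=\bar{\mathcal M}$ when both belong to $\mathcal R$.

In that case $\gamma$ and $\bar\gamma$ are constant by Lemma 3.2. So $\bar\psi(s)=\psi(\theta s)$ and $\bar R(s)=R(\theta s)$ for some $\theta\ne0$. Comparing residues at $0$ gives $\theta=\nu/\bar\nu>0$. By Lemma 2.2(i), the least positive solution of both $R=1$ and $\bar R=1$ is $1$. Hence $\theta=1$, which gives $\nu=\bar\nu$, $A=\bar A$ and $R=\bar R$.

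Lemma 2.2(iii) now gives $c=\bar c$. Thus $\mu=\bar\mu$, $g_k=\bar g_k$, and $\sum_k(h_k-\bar h_k)g_k=0$. Since $g_k$ vanishes to exact order $k$ at $0$, we get $h_k=\bar h_k$ for all $k$. ∎

**Remark 3.1.** Conversely, (3.1) gives $F=r\circ p^{-1}=\bar F$ near $\infty$. So two light-tailed single-server queues with $h=\bar h$ are equivalent exactly when (3.1) holds.

The next theorem shows that (ii) is false for one server.

**Theorem 3.2.** *Let $\mathcal M$ be the ordinary $M/M/1$ queue with arrival rate $a$ and service rate $\mu$. For every $\varepsilon>0$ with $\mu\varepsilon^2e^{2\varepsilon}\le6a$, it is equivalent to the light-tailed single-server queue with*
$$\bar\mu=\mu e^{\varepsilon},\qquad \bar h_n=ae^{-\varepsilon}\frac{\varepsilon^{n-1}}{(n-1)!},\qquad \bar a_n=\bar h_n+\mu e^{\varepsilon}\frac{(-\varepsilon)^{n+1}}{(n+1)!}\qquad(n\ge1).$$

*Proof.* The bound on $\varepsilon$ gives $\bar a_n\ge0$, and $\bar h=a$. Put $\omega(s)=se^{\varepsilon(s-1)}$. The functions $\bar\psi$ and
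$$\psi\circ\omega=\mu(1/\omega-1)+a(\omega-1)$$
have the same non-constant Laurent terms and both vanish at $1$, so they are equal. Also $\bar R=\omega=R\circ\omega$. Lemma 2.1(i) gives $\bar F=F$. ∎

**Remark 3.2.** Here $(n!\bar a_n)^{1/n}$ and $(n!\bar h_n)^{1/n}$ both tend to $\varepsilon$. So the limit $0$ in (S) cannot be relaxed to any positive upper bound.

## 4. The $M^X/M/c$ queue with unknown resurrection and catastrophes

Let $\Delta(\lambda)=Ee^{-\lambda C}$. Decomposing over the first idle period and the busy period that follows gives
$$\Delta(\lambda)=\frac h{\lambda+h}\Big[\frac{\beta}{\lambda+\beta}\big(1-F(\lambda+\beta)\big)+F(\lambda+\beta)\Delta(\lambda)\Big].$$
This yields the transform of [14, Section 4] in the form
$$\Delta(\lambda)=\frac{\beta h}{\beta h+\lambda K(\lambda)},\qquad K(\lambda)=h+\frac{\lambda+\beta}{1-F(\lambda+\beta)}.\tag{4.1}$$
As $\lambda\to\infty$, $\lambda^2\Delta(\lambda)\to\beta h$. Knowing the law of $C$ is therefore the same as knowing $\beta h$ and $K$.

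**Theorem 4.1.** *For any two queues, each of the following statements implies the others:*

(i) *the queues are equivalent;*

(ii) *for one common rate $\beta>0$, they have the same law of $C$;*

(iii) *for all $\beta$ in some open interval, they have the same $E(C)$.*

*Consequently, among light-tailed queues with a known catastrophe rate, the law of $C$ determines $c$, and if $c\ge2$ it determines the queue.*

*Proof.* Statements (i) and (ii) are equivalent by (4.1), which also gives
$$E(C)=\frac1\beta+\frac1{h(1-F(\beta))}.$$
So (i) implies (iii). Under (iii), the analytic functions $h(1-F)$ and $\bar h(1-\bar F)$ agree on $(0,\infty)$. Their limits at $\infty$ give $h=\bar h$, and (i) follows. The last assertion is Theorem 3.1. ∎

We now let $\beta$ be unknown as well. For a light-tailed queue, put
$$J(s)=h+\frac{\psi(s)}{1-R(s)}.$$
This function is meromorphic in $\mathbb C$, and $J=K\circ(\psi-\beta)$ near $0$.

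**Lemma 4.1.** *Let $\mathcal M,\bar{\mathcal M}\in\mathcal R$. If $(\mathcal M,\beta)$ and $(\bar{\mathcal M},\bar\beta)$ give the same law of $C$, then for some $\theta>0$,*
$$\bar\beta\bar h=\beta h,\qquad\bar\psi(s)-\bar\beta=\psi(\theta s)-\beta,\qquad\bar J(s)=J(\theta s).\tag{4.2}$$

*Proof.* By (4.1), $\bar\beta\bar h=\beta h$ and $\bar K=K$. By Lemma 2.1, $K$ is meromorphic at $\infty$ and not rational. Apply Lemma 3.1 to $(\psi-\beta,J)$ and $(\bar\psi-\bar\beta,\bar J)$. Then $\psi$ and $R=1-\psi/(J-h)$ are meromorphic functions of $\omega_1$, so $\omega_1$ is linear by Lemma 3.2. The same holds for $\omega_2$. This gives (4.2), with $\theta=\nu/\bar\nu$. ∎

**Theorem 4.2.** *A given law of $C$ arises from only finitely many pairs $(\mathcal M,\beta)$ with $\mathcal M\in\mathcal R$.*

*Proof.* Fix one such pair. The function
$$\chi(s)=\frac{\psi(s)}{1-s}=\frac\nu s-\sum_ja_j(1+s+\dots+s^{j-1})$$
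has a zero $\sigma>0$. The entire functions $t_k=(g_{k-1}-g_k)/(1-s)$ equal $s^{k-1}$ for $k\ge c$, and (2.3) gives
$$d_kt_k=\sum_ja_j(t_{k+1}+\dots+t_{k+j})+\chi g_k.$$
By downward induction, $t_k(\sigma)>0$ for all $k\ge1$. Since
$$J-h=\frac{h\,\chi\,g_0}{\sum_kh_k(t_1+\dots+t_k)},$$
we have $J(\sigma)=h$. Hence $D=\beta h+(\psi-\beta)J$ vanishes at $\sigma$.

Let $(\bar{\mathcal M},\bar\beta)$ be another such pair. By (4.2), $\bar D(s)=D(\theta s)$. So $s_0=\theta\bar\sigma$ is a zero of $D$, and $\bar\beta=\beta-\psi(s_0)$. The function $D$ is meromorphic with a pole at $0$, so it has finitely many zeros in the compact set $\{s>0:\psi(s)\le\beta\}$. There are thus finitely many possible values of $\bar\beta$. By Theorems 4.1 and 3.1, each belongs to at most one queue in $\mathcal R$. ∎

For ordinary queues we can list all coincidences. We compare the two real branches of the continuation of $K$, a device that Larsen [12] also uses for random walks.

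**Lemma 4.2.** *Let $\mathcal M$ be ordinary and light-tailed. As $s\to+\infty$, with $z=\psi(s)$,*
$$\frac1{J(s)}-\frac1{K(z-\beta)}\sim\frac{(c-1)!\,z}{a\mu}\Big(\frac{\mu}{sz}\Big)^{c-1}.\tag{4.3}$$

*Proof.* Let $\tilde p_{ik}(t)$ and $\tilde r_{ik}(z)$ be the transition function and resolvent of $\tilde Q=Q^*+Q_s$. The renewal equation at $0$ gives $\tilde r_{00}(z)=[z+a(1-F(z))]^{-1}$. Put
$$\Gamma=(z+a)g_0-\sum_ja_jg_j=(1-s)\Big[\frac\nu s+(z+a)e_0-\sum_ja_je_j\Big].$$
Then $a/J=1-zg_0/\Gamma$ and $a/K(z-\beta)=1-z\tilde r_{00}(z)$. So the left side of (4.3) equals
$$-\frac{z}{a\Gamma}\big(g_0-\tilde r_{00}(z)\Gamma\big).\tag{4.4}$$

If $c\ge2$, then (2.1) gives $e_{c-2}=s^{c-2}/(c-1)$ and, inductively, $e_{k-1}\sim ze_k/(k\mu)$ for $k=c-2,\dots,1$. If $c=1$, then $\Gamma\to-\mu$. In both cases
$$\Gamma\sim-\frac{(sz)^{c-1}}{(c-1)!\,\mu^{c-2}}.$$

It remains to show that the bracket in (4.4) tends to $1$. The finitely supported sequence $v_k=g_k-s^k$ satisfies, with $d_0=0$,
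$$\big((z-\tilde Q)v\big)_k=\Gamma\delta_{k0}+(1-1/s)(\nu-d_k)s^k,\qquad k\ge0.$$
Applying the resolvent gives
$$g_0-\tilde r_{00}(z)\Gamma=1+(1-1/s)\sum_{k=0}^{c-1}(\nu-d_k)s^k\tilde r_{0k}(z).$$
The queue length at time $t$ is at most the compound Poisson number $Y_t$ of arrivals. For $s\ge2$, Markov's inequality and $A(s/2)\le A(s)/2$ give
$$\tilde p_{0k}(t)\le(2/s)^kE\big[(s/2)^{Y_t}\big]\le(2/s)^ke^{tA(s)/2}.$$
Since $z=A(s)+O(1)$, we get $s^k\tilde r_{0k}(z)\le2^k/(z-A(s)/2)\to0$. ∎

**Theorem 4.3.** *Let $\mathcal M$ and $\bar{\mathcal M}$ be ordinary light-tailed queues, with $(\mathcal M,\beta)\ne(\bar{\mathcal M},\bar\beta)$. They give the same law of $C$ if and only if both are $M/M/1$ queues and*
$$\bar a=\mu+\beta,\qquad\bar\mu=\frac{a\mu}{\mu+\beta},\qquad\bar\beta=\frac{a\beta}{\mu+\beta}.\tag{4.5}$$

*Proof.* Suppose the laws agree. Both queues lie in $\mathcal R$, so (4.2) gives
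$$\bar a\bar\beta=a\beta,\qquad\bar\nu=\nu/\theta,\qquad\bar A(s)=A(\theta s),\qquad\bar\nu+\bar a+\bar\beta=\nu+a+\beta.\tag{4.6}$$
The left side of (4.3) for $\bar{\mathcal M}$ at $s$ equals that for $\mathcal M$ at $\theta s$, and $\bar\psi(s)\sim\psi(\theta s)$. Comparing orders of magnitude gives $\bar c=c$, hence $\bar\mu=\mu/\theta$. Comparing constants then gives $\bar a\bar\mu=a\mu$, that is, $A(\theta)/\theta=A(1)$.

Since the pairs differ, $\theta\ne1$. The function $A(s)/s$ is strictly increasing on $(0,\infty)$ unless $A(s)=as$, so all batches have size one. Then $F(z)=f_1(z)\sim\mu/z$, and
$$K(\lambda)=\lambda+\mu+a+\beta+o(1)\qquad(\lambda\to\infty).$$
Thus $\bar\mu+\bar a+\bar\beta=\mu+a+\beta$. Subtracting this from the last equation of (4.6) gives $(c-1)(\mu-\bar\mu)=0$, so $c=1$.

The pairs $\{a,\mu+\beta\}$ and $\{\bar a,\bar\mu+\bar\beta\}$ now have the same sum and the same product. Since $\bar a=\theta a\ne a$, we get $\bar a=\mu+\beta$, and (4.5) follows.

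Conversely, the $M/M/1$ queue has $J(s)=\mu/s$. So $K$ is the root, asymptotic to $\lambda$, of
$$K+a\mu/K=\lambda+a+\mu+\beta.$$
By (4.1), the law of $C$ depends only on $a\beta$, $a\mu$ and $a+\mu+\beta$. All three are preserved by (4.5). ∎

**Remark 4.1.** The parameters $(a,\mu,\beta)=(1,2,1)$ and $(3,\frac23,\frac13)$ give the same law of $C$, although the traffic intensities are $\frac12$ and $\frac92$.

**Remark 4.2.** With control at idle time, coincidences also occur for two servers, so Theorem 4.2 cannot be improved to uniqueness. For $c=2$, $A=as$ and $H=hs$, we have $J=h-\mu-a+2\mu/s+as/2$. The parameters $(\mu,a,h,\beta)=(4,1,3,6)$ and $(2,2,2,9)$ satisfy (4.2) with $\theta=2$, and hence give the same law of $C$.

## 5. The $M^X/M/c$ queue with heavier-tailed resurrection

We first show that no fixed exponential rate of decay suffices in Theorem 3.1, even when $c$ and $\mu$ are known and arrival batches are bounded.

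**Theorem 5.1.** *For every $c\ge1$ and $\rho>c$, there are two distinct equivalent $c$-server queues with service rate $1$, arrival batches of size at most $c$, and $h_n,\bar h_n=O(\rho^{-n})$.*

*Proof.* Regard $\psi$ and the polynomials $g_k$ as functions of $\alpha=(a_1,\dots,a_c)$. At $\alpha=0$, (2.3) gives
$$g_0(s)=\prod_{k=1}^{c-1}\frac{c-(c-k)s}{k},$$
whose zeros are simple and lie in $(1,c]$. By Rouché's theorem, for small $\alpha$ the polynomial $g_0$ has exactly $c-1$ zeros in $|s|<4\rho$. They are simple, lie in $(1,\rho)$, and depend continuously on $\alpha$. For small $\alpha$, $\psi$ is also injective on this disc, because
$$\psi(s)-\psi(t)=\frac{t-s}{st}\Big[c-st\,\frac{A(s)-A(t)}{s-t}\Big].$$

Fix such an $\alpha_0$ with positive coordinates. The values of $\psi$ at these zeros define a continuous map from a neighbourhood of $\alpha_0$ to $\mathbb R^{c-1}$. By the Borsuk–Ulam theorem, every small sphere about $\alpha_0$ has antipodal points $\alpha,\bar\alpha$ with the same image. These will be the two sets of arrival rates. Limits below are taken as the radius of the sphere tends to $0$.

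Give the first queue $h_n=(2\rho)^{-n}$, so that $N$ has one pole, a simple one at $2\rho$. On $|s|<7\rho/2$, the map $\omega=\psi^{-1}\circ\bar\psi$ is holomorphic and injective, is real on the real axis, and tends uniformly to the identity. It fixes $0$ and $1$, and maps the zeros of $\bar g_0$ to those of $g_0$. Hence $\bar g_0/(g_0\circ\omega)$ is holomorphic there, and it tends to $1$ uniformly on $|s|\le3\rho$ by the maximum principle. Put
$$\bar N=\frac{\bar g_0}{g_0\circ\omega}\,(N\circ\omega).$$
Then $\bar N(0)=0$ and $\bar N(1)=1$. Its only pole in $|s|\le3\rho$ is a simple real pole $s_1\to2\rho$.

Since $\bar g_k$ vanishes to exact order $k$ at $0$, there is a unique real expansion $h\bar N=\sum_{k\ge1}\bar h_k\bar g_k$. For each fixed $k$, $\bar h_k\to h_k>0$. For $k$ beyond a bound depending only on $c$, $\bar h_k$ is the $k$th Taylor coefficient of $h\bar N$. The residue theorem on $|s|=3\rho$ then gives
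$$\bar h_k=\kappa s_1^{-k}+O\big((3\rho)^{-k}\big),$$
where $\kappa\to1$ and the error bound is uniform. For a small enough sphere, all $\bar h_k$ are therefore positive and $O(\rho^{-k})$. Their sum is $h\bar N(1)=h$.

The resulting queue has $(\bar\psi,\bar R)=(\psi,R)\circ\omega$, so $\bar F=F$ by Remark 2.1. ∎

If the control is unrestricted, the law carries no information about the number of servers of a recurrent queue. Our proof uses the skip-free version of a formula of Yamato and Yano [17]. The idea of matching gamma mixtures by randomizing the starting point appears, for Brownian motion, in Jackson *et al.* [8].

**Theorem 5.2.** *Let $\mathcal M$ be any queue whose busy period is almost surely finite. Let $\bar c$, $\bar\mu$ and $\{\bar a_j\}$ be given, with $\bar A$ entire and $0<\sum j\bar a_j<\bar c\bar\mu$. After $\bar\mu$ and all $\bar a_j$ are multiplied by any sufficiently large constant, there is a control $\{\bar h_j\}$ making $\bar{\mathcal M}$ equivalent to $\mathcal M$.*

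*Proof.* Let $\varphi$ be the busy-period density of $\mathcal M$, and put $\Lambda=\nu+a$. By uniformization of the chain at rate $\Lambda$, $e^{\Lambda t}\varphi(t)$ is a power series with non-negative coefficients.

Choose $s>1$ so close to $1$ that $\bar\psi(s)<0$ and all $\bar g_k(s)>0$. Scaling the rates scales $\bar\psi$ and leaves $\bar g_k$ unchanged, so we may assume $\bar\psi(s)\le-\Lambda$. Let $T$ and $T_n$ be the restrictions of $\bar Q^*$ to $\{1,2,\dots\}$ and $\{1,\dots,n\}$. By (2.3), $T_n\bar g\le-\Lambda\bar g$ on $\{1,\dots,n\}$. Gershgorin's theorem, after conjugation by $\operatorname{diag}(\bar g_k(s))$, shows that every eigenvalue of $T_n$ has real part at most $-\Lambda$.

Define a row vector of polynomials by $W_1=1/\bar\mu$ and $W(z)T=zW(z)$; column $k$ determines $W_{k+1}$. Cramer's rule, applied to the first $n$ columns, gives
$$W_{n+1}(z)=\frac{\det(z-T_n)}{\bar d_1\cdots\bar d_{n+1}}.$$
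So $W_k(z-\Lambda)$ is a real polynomial with positive leading coefficient and all zeros in $\operatorname{Re}z\le0$. Its coefficients are therefore non-negative, and
$$y_k(t):=W_k\Big(\frac{d}{dt}\Big)\varphi(t)=e^{-\Lambda t}\,W_k\Big(\frac d{dt}-\Lambda\Big)\big(e^{\Lambda t}\varphi(t)\big)\ge0.$$

We have $y'=yT$ and $\bar\mu y_1=\varphi$. A non-negative solution of the forward equations dominates the minimal one [1, Chapter 2], so $y(t+u)\ge y(t)e^{uT}$. Absorption is certain for $\bar Q^*$, since $\sum j\bar a_j<\bar c\bar\mu$ [14, Theorem 2.3]. Hence
$$1\ge\int_t^\infty\varphi(u)\,du\ge\sum_ky_k(t)\int_0^\infty\bar\mu\,(e^{uT})_{k1}\,du=\sum_ky_k(t).$$
Thus $y$ is bounded in $\ell^1$. Since $T$ is a bounded operator, $y(t)=y(0)e^{tT}$, and equality holds throughout the last display at $t=0$. So $y(0)$ is a probability distribution from which the absorption time has density $\varphi$. Take $\bar h_k=hy_k(0)$. ∎

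By Theorem 4.1, the two queues in each of Theorems 3.2, 5.1 and 5.2 have the same law of $C$ for every common catastrophe rate.
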